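\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}

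\title{\bfseries Stable Volterra Networks with Uniform Damping:\\
A Sharp Doubling Inequality and the Width of the Power-Law Band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random residence in a stable nonnormal regime can produce bursts that follow a power law over a
finite band. We determine how wide this band can be when the regime has completely monotone memory.
Consider $\dot\lambda=-c\lambda+A\,g*\lambda$ on $n$ nodes, with a real matrix $A$, a single damping
rate $c$, any integrable completely monotone kernel $g$, and no characteristic root in the open right
half-plane. We prove that the running maximum of every unforced solution with no prior history
satisfies $M(t)\le C^n(t/s)^{2n-2}M(s)$ for $t\ge s>0$, where $C$ is an absolute constant. The
exponent is sharp, and the bound does not involve the kernel or the dimension of its Markovian lift.
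For one exponentially distributed residence it follows that a two-sided power law spans at most
$O(n)$ decades. For a power-law lower bound starting at the median burst, the largest possible
logarithmic width is $2n\log n+2n\log\log n+O(n)$. For normal $A$ the growth is at most linear at
every network size. The worst-case gain over bounded entry histories and forcing obeys a doubling
inequality with exponent $2n+1$. The proof also gives a Kreiss theorem whose factor is of optimal
order $n$, uniformly in the kernel. Uniform damping cannot be dropped: with two distinct damping
rates and signed couplings, eight nodes suffice to produce bands of any width.
\end{abstract}

\medskip
\noindent\textbf{Abbreviated title.} The Width of the Power-Law Band.

%% ======================================================================
\section{Introduction}
%% ======================================================================

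\subsection{The equation and the question}

Let a network of $n$ nodes carry an intensity vector $\lambda(t)$. While the regime is fixed, the
intensity block of the regime-switching model of Herrera-Mar\'in \cite{HM} reads
\begin{equation}\label{eq:main}
\dot\lambda(t)=-c\,\lambda(t)+\int_0^t g(t-s)\,A\lambda(s)\,\dd s,\qquad \lambda(0)=v .
\end{equation}
Here $c>0$ is the damping rate, $A$ is the excitation matrix, and $g$ is an integrable completely
monotone kernel. We write the solution as $\lambda(t)=R(t)v$.

A stable regime may amplify before it decays. If the amplitude grows like $e^{\gamma t}$ for a while,
and the regime is left at rate $q$, then the burst has survival function of order $b^{-q/\gamma}$
over a band of levels $b$. In \cite[Section~5]{HM} and \cite{HM2}, a lower bound of this form is
derived for a Markovian lift of the dynamics, under a cone-alignment hypothesis. The upper end of the
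band is set by the time for which alignment is assumed to last. As \cite{HM} points out, the growth
rate also depends on the coordinates chosen for the lift.

This leaves the width of the band undetermined. A stable linear differential equation can imitate
exponential growth only for a number of $e$-foldings limited by its dimension. But a completely
monotone kernel is a continuum of relaxation modes, and its lifts have unbounded dimension. \emph{Can
a small stable network, given a rich enough memory, produce a power law over arbitrarily many
decades?}

For \eqref{eq:main} the answer is no. It becomes yes once two damping rates are allowed.

\subsection{Contributions}

Call \eqref{eq:main} \emph{stable} if it has no characteristic root with positive real part. The
first four results concern stable regimes. Their constants do not depend on $c$, $g$ or $A$.

\begin{enumerate}[leftmargin=1.4em,itemsep=4pt]
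\item \textbf{A sharp doubling inequality} (Section~\ref{sec:doubling}). For real $A$, the running
maximum $M(t)=\max_{[0,t]}\norm{\lambda}$ satisfies
\[
M(t)\le C^n\,(t/s)^{2n-2}M(s),\qquad t\ge s>0 .
\]
For complex $A$ the exponent is $2n-1$. For normal $A$ the factor is $Ct/s$ at every network size
(Theorem~\ref{thm:doubling}). All three exponents are optimal (Proposition~\ref{prop:sharp}).

\item \textbf{Entry histories and forcing} (Section~\ref{sec:history}). For the full two-block model
of \cite{HM}, the worst-case gain over bounded histories and bounded forcing satisfies the same
inequality with exponent $2n+1$ (Theorem~\ref{thm:gain}).

\item \textbf{The width of the band} (Section~\ref{sec:band}). For real $A$ and one exponential
residence, a two-sided power law for $M$ has logarithmic width $O(n)$, and this order is attained. A
power-law lower bound starting at the median has largest possible width
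$2n\log n+2n\log\log n+O(n)$ (Theorems~\ref{thm:band} and~\ref{thm:bandsharp}). The implied
constants depend only on the tail exponent and the tolerance.

\item \textbf{A realization-free measure of amplification} (Section~\ref{sec:kreiss}). The Kreiss
constant $K=\sup_{\re\xi>0}\re\xi\,\norm{\wh R(\xi)}$ satisfies $K\le\sup_t\norm{R(t)}\le CnK$
(Theorem~\ref{thm:kreiss}). The order $n$ is optimal.

\item \textbf{Two damping rates destroy these bounds} (Section~\ref{sec:universal}). On eight nodes
with two distinct damping rates and signed couplings, a stable regime can approximate, after
rescaling, any continuous transient that vanishes at zero and at infinity
(Theorem~\ref{thm:universal}).
\end{enumerate}

\subsection{Relation to earlier work}

Three bodies of work are close to ours.

First, without memory the doubling inequality is Tur\'an's lemma for exponential sums \cite{Turan};
see also Nazarov \cite{Nazarov}. For a Hurwitz matrix of size $d$ it has exponent $d-1$. Applied to
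the lift of a kernel with $N$ exponentials, it gives the exponent $n(N+1)-1$, and it gives nothing for
a general kernel. We remove the dependence on $N$. We know of no earlier inequality of this type that
is uniform over completely monotone kernels.

Second, the Kreiss matrix theorem \cite{Kreiss} holds with a factor linear in the dimension, by
LeVeque and Trefethen \cite{LT} and Spijker \cite{Spijker}. Their argument bounds the arc length of a
rational function, so for \eqref{eq:main} it gives a factor of order $n(N+1)$. Hood and Bindel
\cite{HB} give pseudospectral bounds for higher-order and delay equations. Kosti\'c, Mangi and Uzelac
Buji\v{s}i\'c \cite{KMU} prove a Kreiss theorem for fractional Cauchy problems. Here the kernel is
an arbitrary integrable completely monotone function. We keep the strategy of \cite{LT}, integration
by parts on a vertical line, but estimate the logarithmic derivative instead of the arc length.

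Third, our use of function theory has precedents. Univalence of Stieltjes transforms in a half-plane
goes back to Thale \cite{Thale}. Eremenko and Ivanov \cite{EI} use self-maps of the half-plane to
control the nonreal roots of Gurtin--Pipkin equations. We need complex modal gains, and we combine
univalence with Koebe's theorems \cite{Duren} to turn stability into a bound on growth.

\subsection{Notation and outline}

We write $\HH=\{\re\xi>0\}$ and $\C_+=\{\im\xi>0\}$, and $\wh f$ for the Laplace transform. Norms are
Euclidean, and $J$ is the $n\times n$ shift, $J_{i,i+1}=1$. The letter $C$ denotes an absolute
constant that may change from line to line. Section~\ref{sec:setting} sets up the problem.
Section~\ref{sec:symbol} studies the characteristic function.
Sections~\ref{sec:kreiss}--\ref{sec:band} prove the main results. Section~\ref{sec:examples} contains
the remaining examples, and Section~\ref{sec:discussion} discusses the scope.

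%% ======================================================================
\section{Functional setting}\label{sec:setting}
%% ======================================================================

\subsection{Kernels}

Let $\K$ be the set of integrable functions $g(t)=\int_{(0,\infty)}e^{-rt}\nu(\dd r)$ with $\nu$ a
nonzero positive measure. By Bernstein's theorem \cite{SSV}, these are the nonzero integrable
completely monotone kernels. The transform $\wh g(\xi)=\int(\xi+r)^{-1}\nu(\dd r)$ is analytic on
$\C\setminus(-\infty,0]$ and positive on $(0,\infty)$.

\begin{lemma}[Symbol bounds]\label{lem:symbol}
Let $g\in\K$. Then $-\arg\xi<\arg\wh g(\xi)<0$ on $\C_+$, and for $\xi,\xi'\in\HH$,
\begin{equation}\label{eq:symbol}
|\wh g(\xi)|\le2\max\{1,|\xi'|/|\xi|\}\,|\wh g(\xi')|,\qquad
|\wh g\,'(\xi)|\le|\wh g(\xi)|/\re\xi .
\end{equation}
\end{lemma}

\begin{proof}
Each $(\xi+r)^{-1}$ lies in the convex sector $-\arg\xi<\arg z<0$, which gives the first claim. For
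$\xi\in\HH$ these numbers lie in one quadrant, and $2^{-1/2}(|\xi|+r)\le|\xi+r|\le|\xi|+r$. Hence
$2^{-1/2}\wh g(|\xi|)\le|\wh g(\xi)|\le2^{1/2}\wh g(|\xi|)$. On $(0,\infty)$, $\wh g(x)$ decreases and
$x\wh g(x)$ increases, and the first bound in \eqref{eq:symbol} follows. The second is the
Schwarz--Pick inequality for $\wh g:\HH\to\HH$.
\end{proof}

\subsection{Regimes and responses}

A \emph{regime} is a triple $(c,g,A)$ with $c>0$, $g\in\K$ and $A\in\C^{n\times n}$. Its resolvent
$R$ is continuously differentiable, and
\begin{equation}\label{eq:Rhat}
\wh R(\xi)=\big(\xi+c-\wh g(\xi)A\big)^{-1}=\frac1{\wh g(\xi)}\big(\psi(\xi)-A\big)^{-1},
\qquad \psi(\xi):=\frac{\xi+c}{\wh g(\xi)} .
\end{equation}

\begin{definition}[Stability]
The regime is \emph{stable} if $\det(\xi+c-\wh g(\xi)A)\ne0$ on $\HH$, that is, if $\psi(\HH)$
contains no eigenvalue of $A$. It is \emph{strictly stable} if the determinant has no zero on
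$\overline\HH$.
\end{definition}

The Paley--Wiener theorem for differential resolvents \cite[Chapter~3, Theorem~3.5]{GLS} says that
$R\in L^1(0,\infty)$ exactly when the regime is strictly stable. Applying it to $e^{-\sigma t}R$, we
see that in a stable regime $e^{-\sigma t}R\in L^1$ for every $\sigma>0$.

\begin{definition}[Responses]
A \emph{response of level} $\ell\in\{0,1,2\}$ is a function $f=g_1*\dots*g_\ell*(u^*Rv)$, with
$u,v\in\C^n$ and $g_i\in\K$. In a stable regime we put
\[
N_f(\sigma)=\sigma\sup_{\re\xi\ge\sigma}|\wh f(\xi)|<\infty,\qquad\sigma>0 .
\]
\end{definition}

Levels $1$ and $2$ are needed only in Section~\ref{sec:history}. By \eqref{eq:Rhat},
\begin{equation}\label{eq:fhat}
\wh f=\frac{S}{\wh g}\,\rho(\psi),\qquad S=\wh g_1\cdots\wh g_\ell,\qquad \rho(w)=u^*(w-A)^{-1}v .
\end{equation}
The rational function $\rho$ has denominator $\det(w-A)$ and a numerator of degree less than $n$.

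%% ======================================================================
\section{The characteristic function}\label{sec:symbol}
%% ======================================================================

\subsection{Roots and univalence}

By Lemma~\ref{lem:symbol}, $\psi$ has a square root $\chi$ that is analytic on
$\C\setminus(-\infty,0]$ and is positive and increasing on $(0,\infty)$, with
\begin{equation}\label{eq:argchi}
0<\arg\chi(\xi)<\arg\xi,\qquad\xi\in\C_+ .
\end{equation}

\begin{lemma}[Root count]\label{lem:roots}
Let $\alpha\in\C_+$. The solutions $\zeta_j\in\C_+$ of $\chi(\zeta)=\alpha$, counted with
multiplicity, satisfy $\sum_j(\pi-\arg\zeta_j)\le\pi-\arg\alpha<\pi$.
\end{lemma}

\begin{proof}
Consider functions $\Theta$ analytic near $\C_+\cup(0,\infty)$, with $|\Theta|\le1$ on $\C_+$ and
$|\Theta|=1$ on $(0,\infty)$. By the Cauchy--Riemann equations, $\arg\Theta$ is nondecreasing along
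$(0,\infty)$. Let $\Delta(\Theta)\ge0$ be its total increase. If $\Theta(\zeta)=0$ with
$\zeta\in\C_+$, then dividing by $(\xi-\zeta)/(\xi-\bar\zeta)$ keeps $\Theta$ in this class, by
Schwarz's lemma. It lowers $\Delta$ by $2(\pi-\arg\zeta)$.

Take $\Theta=(\chi-\alpha)/(\chi-\bar\alpha)$. Since $\chi$ is positive and increasing on
$(0,\infty)$, we have $\Delta(\Theta)\le2(\pi-\arg\alpha)$. Dividing out any finite set of zeros
leaves $\Delta\ge0$, which proves the claim.
\end{proof}

\begin{corollary}[Univalence]\label{cor:univ}
The function $\psi$ is univalent on $\HH$.
\end{corollary}

\begin{proof}
By \eqref{eq:argchi} and symmetry, $\chi$ maps each of the two open quadrants of $\HH$ into itself. A
root in the first quadrant contributes more than $\pi/2$ to the sum in Lemma~\ref{lem:roots}. So
$\chi$ is injective there, and by symmetry also in the fourth quadrant. It is injective on
$(0,\infty)$ as well. Finally $\chi(\HH)\subset\HH$, and squaring is injective on $\HH$.
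\end{proof}

\subsection{Growth of one mode}

\begin{lemma}[Modal growth]\label{lem:mode}
Let $a\notin\psi(\HH)$ and $D(\xi)=\xi+c-a\wh g(\xi)$. Then $|D'/D|\le3/\re\xi$ on $\HH$. For
$0<x\le y$ and $\omega\in\R$,
\[
|D(y+i\omega)|\le C\,(y/x)^{j}\,|D(x+i\omega)|,
\]
with $j=2$ in general and $j=1$ if $\omega\im a\le0$.
\end{lemma}

\begin{proof}
We have $D=\wh g\,(\psi-a)$. Since $\psi$ is univalent and omits $a$, Koebe's one-quarter theorem
gives
\begin{equation}\label{eq:quarter}
|\psi'(\xi)|\le2\,|\psi(\xi)-a|/\re\xi .
\end{equation}
With \eqref{eq:symbol} this bounds $D'/D$. Integrating \eqref{eq:quarter} horizontally and using
$|\wh g(y+i\omega)|\le2|\wh g(x+i\omega)|$ gives the case $j=2$.

Now let $\omega\im a\le0$. By conjugation we may assume $\omega\ge0$.

\emph{Case 1: $\omega=0$.} On $(0,\infty)$ we have $\psi'\ge1/\wh g$, so \eqref{eq:quarter} gives
$1\le2|D(x)|/x$. Also $|D'(x)|\le3|D(x)|/x$. For $x'\ge x$, the number $D'(x')=1+a|\wh g\,'(x')|$ lies
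on the segment from $1$ to $D'(x)$, because $|\wh g\,'|$ decreases. Hence $|D'(x')|\le3|D(x)|/x$, and
$|D(y)|\le3(y/x)|D(x)|$.

\emph{Case 2: $0<\omega\le x$.} Moving vertically from $x+i\omega$ or $y+i\omega$ to the real axis
changes $|D|$ by a factor at most $e^3$. Apply Case 1.

\emph{Case 3: $y\le\omega$.} Here $\im a\le0$, so by \eqref{eq:argchi} the function $\psi-a$ maps the
first quadrant into $\C_+$. The Schwarz--Pick inequality in the variable $\xi^2$ gives, at
$\xi=x'+i\omega$,
\[
\frac{|\psi'|}{|\psi-a|}\le\frac{|\xi|}{x'\omega}\le\frac1{x'}+\frac1\omega .
\]
Integrate over $x'\in[x,y]$, and bound the factor $\wh g$ as before.

If $x<\omega<y$, apply Case 3 on $[x,\omega]$ and Case 2 on $[\omega,y]$.
\end{proof}

\subsection{Factorization near the imaginary axis}

The function $\wh f$ may have infinitely many zeros and poles in the left half-plane. We show that
only $O(n)$ of them matter in the sector $\Sigma=\{\pi/3<\arg\xi<2\pi/3\}$.

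\begin{definition}[Complexity]
Let $m\ge1$ be an integer. A meromorphic function $F\not\equiv0$ on $\C_+$ has \emph{complexity at
most $m$} if $F'/F=Q+h$ on $\Sigma$, where $Q$ is a sum of at most $m$ terms $\pm(\xi-z)^{-1}$ with
$z\in\C$, and $h$ is analytic on $\Sigma$ with $|h(\xi)|\le m/|\xi|$.
\end{definition}

\begin{lemma}[Complexity of a response]\label{lem:complexity}
If $f\not\equiv0$ is a response, then $\wh f$ has complexity at most $Cn$.
\end{lemma}

\begin{proof}
Complexity bounds add under products and quotients. By \eqref{eq:fhat}, $\wh f$ is a constant times
$S/\wh g$ times at most $4n$ factors $(\chi-\alpha)^{\pm1}$. It suffices to bound the complexity of
each factor by an absolute constant.

If $F$ maps $\C_+$ into $\C_+$, then $|F'/F|\le1/\im\xi\le2/|\xi|$ on $\Sigma$, by Schwarz--Pick. This
covers $-\wh g$, each $-\wh g_i$, and $\chi-\alpha$ when $\im\alpha\le0$.

Let $\alpha\in\C_+$. By Lemma~\ref{lem:roots}, at most three roots $\zeta_j$ have argument less than
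$3\pi/4$. Dividing them out as in that proof gives
\[
\chi-\alpha=(\chi-\bar\alpha)\,\Theta_0\prod_j\frac{\xi-\zeta_j}{\xi-\bar\zeta_j},
\]
where $|\Theta_0|\le1$, $\Delta(\Theta_0)<2\pi$, and $\Theta_0$ has no zero in $0\le\arg\xi<3\pi/4$.
The function $V(z)=-i\log\Theta_0(z^{3/4})$ has nonnegative imaginary part on $\C_+$. It is analytic
and real across $(0,\infty)$, where its total increase is less than $2\pi$. By Nevanlinna's
representation of such functions \cite[Chapter~6]{SSV},
\[
V'(z)=\beta+\int_{[0,\infty)}\frac{\mu(\dd r)}{(z+r)^2},\qquad\beta\ge0,\quad\mu\ge0 .
\]
For $\xi\in\Sigma$, the point $z=\xi^{4/3}$ has argument less than $8\pi/9$, so
$|z+r|\ge\cos(4\pi/9)(|z|+r)$. Since $V'$ is nonincreasing on $(0,\infty)$,
\[
|V'(z)|\le CV'(|z|)\le\frac{C}{|z|}\int_0^{|z|}V'(x)\,\dd x\le\frac{2\pi C}{|z|} .
\]
Thus $|\Theta_0'/\Theta_0|\le C/|\xi|$ on $\Sigma$, and $\chi-\alpha$ has bounded complexity.
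\end{proof}

%% ======================================================================
\section{Laplace inversion and a Kreiss theorem}\label{sec:kreiss}
%% ======================================================================

\subsection{An oscillatory integral}

Step 1 below is the classical weak-type estimate of Boole and Kolmogorov. Step 2 follows van der
Corput's first-derivative test.

\begin{lemma}[Oscillation bound]\label{lem:osc}
Let $F$ have complexity at most $m$. Let $\sigma,t>0$ with $\sigma t\le m$, and suppose
$|F(\sigma+i\omega)|\le1$ for all $\omega>0$. Then
\[
\Big|\int_0^Ye^{i\omega t}F(\sigma+i\omega)\,\dd\omega\Big|\le\frac{Cm}{t}\qquad\text{for all }Y>0 .
\]
\end{lemma}

\begin{proof}
Complexity is invariant under dilations, so we take $t=1$. We evaluate $F$, $Q$ and $h$ at
$\xi=\sigma+i\omega$.

\emph{Step 1: the set $E=\{\omega\in\R:|Q|>1/4\}$ has measure at most $32\pi m$.} Let
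$G(\omega)=i\sum_{j=1}^k(\omega-\omega_j)^{-1}$ with $\im\omega_j\le0$, and let $y>0$. Then $\re G\ge0$
on the closed upper half-plane, so the rational function $\Omega=G/(G+y)$ has no pole there. Also
$\Omega=ik/(y\omega)+O(\omega^{-2})$ at infinity. Cauchy's theorem gives $\int_\R\re\Omega=\pi k/y$.
On $\R$ we have $\re\Omega\ge0$, and $\re\Omega\ge1/2$ where $|G|\ge y$. Hence $\{|G|\ge y\}$ has
measure at most $2\pi k/y$. By conjugation the same holds when all $\im\omega_j\ge0$. Split $Q$ into
four sums, according to the sign of the term and the side of the line on which its pole lies, and take
$y=1/16$.

\emph{Step 2: integration by parts off $E$.} The set $[0,4m]\cup E$ contributes at most $Cm$. For
$\omega\ge4m$, the disc of radius $\omega/10$ about $\xi$ lies in $\Sigma$, since $\sigma\le\omega/4$.
So $|h|\le1/4$, and $|h'|\le12m/\omega^2$ by Cauchy's estimate.

The complement of $E$ is defined by a polynomial inequality of degree at most $2m$. Hence
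$[4m,Y]\setminus E$ consists of at most $2m+1$ intervals. On each such interval $\mathcal I$, the
function $\phi=e^{i\omega}F$ satisfies $\dd\phi/\dd\omega=i(1+Q+h)\phi$, with $|1+Q+h|\ge1/2$.
Integration by parts gives
\[
\Big|\int_{\mathcal I}\phi\,\dd\omega\Big|\le4+4\int_{\mathcal I}\big(|Q'|+|h'|\big)\,\dd\omega .
\]
The functions $\re Q$ and $\im Q$ are rational in $\omega$, of degree at most $2m$. Unless constant,
each takes any value at most $2m$ times. Off $E$ their values lie in $[-1/4,1/4]$, so each has total
variation at most $m$ there. Also $\int_{4m}^\infty|h'|\,\dd\omega\le3$. Summing over the intervals
completes the proof.
\end{proof}

\begin{proposition}[Inversion]\label{prop:inversion}
Let $f$ be a response of a stable regime. If $\sigma,t>0$ and $\sigma t\le n$, then
\[
|f(t)|\le Cn\,\frac{e^{\sigma t}}{\sigma t}\,N_f(\sigma).
\]
\end{proposition}

\begin{proof}
The function $e^{-\sigma t}f$ is integrable and locally absolutely continuous. Therefore
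\[
f(t)=\frac{e^{\sigma t}}{2\pi}\lim_{Y\to\infty}\int_{-Y}^Ye^{i\omega t}\wh f(\sigma+i\omega)\,\dd\omega .
\]
On $\omega>0$ apply Lemmas~\ref{lem:complexity} and~\ref{lem:osc}. On $\omega<0$ apply them to
$\bar f$, which is a response of the regime $(c,g,\bar A)$.
\end{proof}

\subsection{The Kreiss constant}

\begin{theorem}[Kreiss theorem with memory]\label{thm:kreiss}
For every stable regime, the constant $K=\sup_{\xi\in\HH}\re\xi\,\norm{\wh R(\xi)}$ satisfies
\[
K\le\sup_{t\ge0}\norm{R(t)}\le CnK .
\]
\end{theorem}

\begin{proof}
The first inequality follows from the Laplace integral. For the second, take $f=u^*Rv$ with unit
vectors $u,v$. Then $N_f(\sigma)\le K$ for all $\sigma$. Apply Proposition~\ref{prop:inversion} with
$\sigma=1/t$.
\end{proof}

\begin{remark}
The constant $K$ is computed from the $n\times n$ symbol \eqref{eq:Rhat}. Unlike the logarithmic norm
used in \cite{HM}, it needs no choice of realization.
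\end{remark}

%% ======================================================================
\section{A sharp doubling inequality}\label{sec:doubling}
%% ======================================================================

In this section $f$ is a response of level $\ell$ of a stable regime, and
\begin{equation}\label{eq:p}
p=\begin{cases}2n-2+\ell&\text{if $A$ is real},\\ 2n-1+\ell&\text{otherwise}.\end{cases}
\end{equation}

\subsection{The frequency domain}

\begin{proposition}[Approach to the imaginary axis]\label{prop:freq}
For $0<\varepsilon\le\sigma$ we have $N_f(\varepsilon)\le C^n(\sigma/\varepsilon)^pN_f(\sigma)$.
\end{proposition}

\begin{proof}
Put $\varrho=\sigma/\varepsilon$. Points with $\re\xi\ge\sigma$ satisfy
$\varepsilon|\wh f(\xi)|\le N_f(\sigma)$. So fix $\xi=x+i\omega$ with $\varepsilon\le x\le\sigma$. Let
$\xi_0=2\sigma+i\omega$, and let $\DD$ be the closed disc of radius $\sigma$ about $\xi_0$. Write
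$\norm{\cdot}_\DD$ for the maximum modulus on $\DD$. List the eigenvalues of $A$ as $a_1,\dots,a_n$.
If $A$ is real, its spectrum is closed under conjugation, and we choose $a_1$ with
$\omega\im a_1\le0$.

\emph{Step 1: univalent factors.} By stability and Corollary~\ref{cor:univ}, the functions
\[
\varphi_j=\theta_j\,\frac{\psi-\psi(\xi_0)}{\psi-a_j},\qquad j=2,\dots,n,
\]
are analytic and univalent on $\HH$ and vanish at $\xi_0$. Choose the constants $\theta_j$ so that
$4\sigma\varphi_j'(\xi_0)=1$. In the disc coordinate $z=(\xi'-\xi_0)/(\xi'+\bar\xi_0)$, Koebe's growth
theorem \cite[Chapter~2]{Duren} reads
\[
\frac{|z|}{(1+|z|)^2}\le|\varphi_j(\xi')|\le\frac{|z|}{(1-|z|)^2},\qquad\xi'\in\HH .
\]
On $\partial\DD$ we have $|z|\ge1/5$. At $\xi$ we have $|z|=(2\sigma-x)/(2\sigma+x)$. Hence
\begin{equation}\label{eq:phi}
|\varphi_j|\ge5/36\ \text{ on }\partial\DD,\qquad|\varphi_j(\xi)|\le\varrho^2 .
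\end{equation}

\emph{Step 2: Newton expansion.} The $n$ rational functions
\[
\frac1{w-a_1}\prod_{j=2}^k\frac{w-\psi(\xi_0)}{w-a_j},\qquad k=1,\dots,n,
\]
vanish to distinct orders at $\psi(\xi_0)$. So they form a basis of the space of quotients of a
polynomial of degree less than $n$ by $\det(w-A)$. Expanding $\rho$ in \eqref{eq:fhat} gives
\[
\wh f=\frac SD\,P,\qquad D=\wh g\,(\psi-a_1),\qquad P=\sum_{k=1}^n\gamma_k\,\varphi_2\cdots\varphi_k .
\]
Define $P_n=\gamma_n$ and $P_k=\gamma_k+\varphi_{k+1}P_{k+1}$, so that $P_1=P$. Since
$\gamma_k=P_k(\xi_0)$, the bound \eqref{eq:phi} and the maximum principle give
$\norm{P_{k+1}}_\DD\le15\norm{P_k}_\DD$. Thus $|\gamma_k|\le15^{k-1}\norm P_\DD$, and
\[
|P(\xi)|\le15^n\varrho^{2n-2}\norm P_\DD .
\]

\emph{Step 3: the prefactor.} Let $\xi'\in\DD$. Then $|\xi'|\le|\omega|+3\sigma\le4\varrho|\xi|$, so
\eqref{eq:symbol} gives $|S(\xi)|\le(8\varrho)^\ell|S(\xi')|$. By Lemma~\ref{lem:mode},
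\[
|D(\xi')|\le e^3|D(\xi_0)|\le C\varrho^j|D(\xi)|,
\]
with $j=1$ if $A$ is real and $j=2$ otherwise. Since $P=\wh fD/S$ and
$\norm{\wh f}_\DD\le N_f(\sigma)/\sigma$, we obtain
\[
\varepsilon|\wh f(\xi)|\le C^n\varrho^{2n-3+\ell+j}N_f(\sigma)=C^n\varrho^pN_f(\sigma).\qedhere
\]
\end{proof}

\subsection{The time domain}

\begin{theorem}[Doubling inequality]\label{thm:doubling}
Let the regime be stable and let $t\ge s>0$. Every response satisfies
\begin{equation}\label{eq:doubling}
|f(t)|\le C^n\Big(\frac ts\Big)^{p}\,\frac1s\int_0^s|f(t')|\,\dd t',
\end{equation}
with $p$ as in \eqref{eq:p}. In particular, for every $v$ the running maximum
$M(t)=\max_{t'\le t}\norm{R(t')v}$ satisfies
\[
\frac{M(t)}{M(s)}\le
\begin{cases}
C^n(t/s)^{2n-2}&\text{if $A$ is real},\\
C^n(t/s)^{2n-1}&\text{if $A$ is complex},\\
C\,t/s&\text{if $A$ is normal},
\end{cases}
\]
provided $v\ne0$.
\end{theorem}

\begin{proof}
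\emph{Step 1: a polynomial bound.} Let $\sigma=Ln/s$, where $L\ge3$ is chosen below. For $t\ge s$,
apply Proposition~\ref{prop:inversion} at the abscissa $n/t$, and then Proposition~\ref{prop:freq}.
This gives
\begin{equation}\label{eq:poly}
|f(t)|\le Ce^nN_f(n/t)\le C_1^n(Lt/s)^pN_f(\sigma),
\end{equation}
with $C_1$ absolute and independent of $L$.

\emph{Step 2: absorbing the tail.} Split the Laplace integral at $s$, insert \eqref{eq:poly}, and
substitute $y=Lt/s$:
\[
N_f(\sigma)\le\sigma\int_0^s|f|+N_f(\sigma)\,n\int_L^\infty C_1^ny^pe^{-ny}\,\dd y .
\]
We have $p\le3n$. Choose the absolute constant $L$ so that $C_1y^3\le e^{y/2}$ for $y\ge L$. The
coefficient of $N_f(\sigma)$ on the right is then at most $2e^{-nL/2}<1/2$. As $N_f(\sigma)$ is
finite, $N_f(\sigma)\le2\sigma\int_0^s|f|$. Inserting this in \eqref{eq:poly} proves
\eqref{eq:doubling}.

\emph{Step 3: vector norms.} For the first two bounds on $M$, fix $t'\in[s,t]$ and take $f=u^*Rv$,
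with $u$ a unit vector parallel to $R(t')v$. If $A$ is normal, diagonalize it unitarily. Each
coordinate of $Rv$ is then a response of a stable regime with $n=1$. Apply \eqref{eq:doubling} to each
coordinate, square, use the Cauchy--Schwarz inequality, and sum.
\end{proof}

\begin{remark}[Low-rank excitation]
The proofs use $A$ only through the denominator of $\rho$. So in the first two bounds on $M$, the
number $n$ may be replaced by the degree of the minimal polynomial of $A$. This degree is at most
$\operatorname{rank}A+1$.
\end{remark}

\subsection{Residences entered with a history}\label{sec:history}

In the switched model of \cite{HM}, a new regime acts on the whole past, and the intensity is driven
by a state block $x$. A residence beginning at time $0$ is governed by
\begin{equation}\label{eq:full}
\dot x=-\mathsf Lx+\mathcal F^x,\qquad
\dot\lambda=-c\lambda+\int_{-\infty}^tg(t-s)A\big(x(s)+\lambda(s)\big)\,\dd s+\mathcal F^\lambda .
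\end{equation}
Here $A$ is real and $\mathsf L$ is symmetric positive definite. In \cite{HM}, $\mathsf L$ is a
constant plus a multiple of the graph Laplacian. We do not assume that it commutes with $A$.

Fix $F_0\ge0$ and write $U=(x,\lambda)$. The \emph{worst-case gain} $\Gamma(t)$ is the supremum of
$\max_{[0,t]}\norm U$ over all real measurable data with $\norm{U(s)}\le1$ for $s\le0$ and
$\norm{(\mathcal F^x,\mathcal F^\lambda)(s)}\le F_0$ for $s>0$.

\begin{theorem}[Doubling of the gain]\label{thm:gain}
If $(c,g,A)$ is stable and $A$ is real, then $\Gamma(t)\le C^n(t/s)^{2n+1}\Gamma(s)$ for $t\ge s>0$.
\end{theorem}

\begin{proof}
Let $v_j$ be orthonormal eigenvectors of $\mathsf L$, with eigenvalues $d_j>0$, and let $e_i$ be the
coordinate vectors. Write $g_r=g(\cdot+r)\in\K$. The functions
\[
f^0_{ij}=e_i^\top Re_j,\qquad f^1_{ij,r}=g_r*(e_i^\top RAe_j),\qquad
f^2_{ij}=g*e^{-d_j\cdot}*(e_i^\top RAv_j)
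\]
are responses of levels $0$, $1$ and $2$. By variation of constants,
\begin{align*}
\lambda_i(t)=\sum_j\Big[&f^0_{ij}(t)\lambda_j(0)+f^2_{ij}(t)\,v_j^\top x(0)
+\int_0^\infty f^1_{ij,r}(t)\,(x+\lambda)_j(-r)\,\dd r\\
&+\big(f^0_{ij}*\mathcal F^\lambda_j\big)(t)+\big(f^2_{ij}*v_j^\top\mathcal F^x\big)(t)\Big].
\end{align*}
Consider the following functions of $t$, at most $6n^2$ in number:
\[
|f^0_{ij}(t)|,\quad|f^2_{ij}(t)|,\quad\int_0^\infty|f^1_{ij,r}(t)|\,\dd r,\quad
F_0\int_0^t|f^0_{ij}|,\quad F_0\int_0^t|f^2_{ij}|,\quad F_0\int_0^te^{-d_jt'}\dd t' .
\]
If $Y(t)$ is their sum, then $\norm{U(t)}\le1+2Y(t)$. Conversely, each of them is at most $\Gamma(t)$.
To see this, keep only the corresponding coordinate of the initial value, the history or the forcing,
and choose its sign to match the integrand.

Each of these functions $y$ satisfies $y(t)\le C^n(t/s)^{2n+1}\sup_{[0,s]}y$ for $t\ge s$. For the
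first two this is \eqref{eq:doubling}. For the third, integrate \eqref{eq:doubling} in $r$. For the
next two, integrate it in $t$. The last function is concave and vanishes at $0$. Since $\Gamma\ge1$,
summing these bounds proves the theorem.
\end{proof}

%% ======================================================================
\section{The width of the power-law band}\label{sec:band}
%% ======================================================================

Let the residence time $\tau$ be exponential with rate $q$. For a positive nondecreasing amplitude
function $M$, the \emph{burst} is $B=M(\tau)$. Put $s_0=(\log2)/q$. Then $b_0=M(s_0)$ is a median of
$B$. Section~\ref{sec:doubling} shows that, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:D}
M(t)\le(C_0t/s)^pM(s),\qquad t\ge s>0,
\end{equation}
in each of the following cases of a stable regime:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
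\item $M$ is the running maximum of $\norm{Rv}$, $A$ is real, $n\ge2$, and $p=2n-2$;
\item $M$ is the running maximum of $\norm{Rv}$, $A$ is normal, and $p=1$;
\item $M$ is the gain $\Gamma$, $A$ is real, and $p=2n+1$.
\end{enumerate}

\begin{definition}[Bands]
Fix $\kappa>0$ and $0<\delta<1$. The burst has a \emph{lower band of width $W$} if
\[
\Prob(B>b)\ge\delta\,(b/b_0)^{-\kappa}\qquad\text{for }b_0\le b\le b_0e^W .
\]
It has a \emph{two-sided band of width $W$} if, for some $b_1>0$, the function $b^\kappa\Prob(B>b)$ is
positive and varies by a factor at most $1/\delta$ on $[b_1,b_1e^W]$.
\end{definition}

The first notion is the form of the bound in \cite{HM}, normalized at the median. The second
describes a straight segment in a log--log plot.

\subsection{Upper bounds}

\begin{theorem}[Universal bounds on the band]\label{thm:band}
In each of the cases \textup{(a)--(c)}, and for every $q>0$, the following hold.
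\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For $b\ge b_0$, we have $\Prob(B>b)\le2^{-(b/b_0)^{1/p}/C_0}$.
\item Every lower band has width $W\le p\,\big(\log p+\log\log(p+2)+C_{\kappa,\delta}\big)$, where
$C_{\kappa,\delta}$ depends only on $\kappa$ and $\delta$.
\item Every two-sided band has width $W\le\max\{2p\log(5C_0),\,4\kappa^{-1}\log(1/\delta)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} If $B>b\ge b_0$, then $\tau>s_0$, and \eqref{eq:D} forces $\tau>s_0(b/b_0)^{1/p}/C_0$.

\emph{(ii)} Put $y=W/p$. Comparing the definition with (i) at $b=b_0e^W$ gives
$e^y\le C'p(1+y)$, where $C'$ depends only on $\kappa$ and $\delta$. Since $1+y\le2e^{y/2}$, we get
$y\le2\log(2C'p)$. Substituting this in $y\le\log(C'p)+\log(1+y)$ proves the bound.

\emph{(iii)} Let $T(b)=\inf\{t:M(t)>b\}$, so that $\Prob(B>b)=e^{-qT(b)}$. Suppose
$\kappa W>4\log(1/\delta)$. Then for $0\le w\le W$,
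\[
\big|qT(b_1e^w)-qT(b_1)-\kappa w\big|\le\log(1/\delta)<\kappa W/4 .
\]
It follows that $0<T(b_1e^{W/2})$ and $T(b_1e^W)\le5\,T(b_1e^{W/2})$. Apply \eqref{eq:D} with
$s\uparrow T(b_1e^{W/2})$ and $t\downarrow T(b_1e^W)$. Since $M(s)\le b_1e^{W/2}$ and $M(t)>b_1e^W$, we
obtain $e^{W/2}\le(5C_0)^p$.
\end{proof}

\begin{remark}
For normal $A$ the burst of the free response has an exponential tail on the scale of its median. The
band widths are then bounded independently of the network size.
\end{remark}

\subsection{Matching lower bounds}

Take $c=\theta>0$, $g(t)=e^{-\theta t}$ and $A=\Lambda J$ with $\Lambda>0$. This feed-forward chain is
strictly stable, and expanding \eqref{eq:Rhat} gives
\begin{equation}\label{eq:chain}
R(t)=e^{-\theta t}\sum_{k=0}^{n-1}\frac{\Lambda^kt^{2k}}{(2k)!}\,J^k .
\end{equation}

\begin{theorem}[Largest width]\label{thm:bandsharp}
Fix $\kappa>0$ and consider case \textup{(a)}.
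\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For fixed $0<\delta<1/2$, the supremum of the widths of lower bands, over all real stable
regimes on $n$ nodes, all $v$ and all $q$, is
\[
2n\log n+2n\log\log n+O_{\kappa,\delta}(n)\qquad(n\to\infty).
\]
\item For $\delta=10^{-\kappa}$ and $n\ge4$, some real stable regime has a two-sided band of width
$n-3$.
\end{enumerate}
Both lower bounds are realized with $A\ge0$ entrywise and an exponential kernel.
\end{theorem}

\begin{proof}
\emph{(i)} The upper bound is Theorem~\ref{thm:band}(ii). For the lower bound take $v=e_n$ in
\eqref{eq:chain}, and let $\theta\to0$ and $\Lambda\to\infty$. Then $M(t)/M(s_0)\to(t/s_0)^p$, where
$p=2n-2$. The limiting law of $B/b_0$ is continuous, so
\[
\Prob(B>b_0e^w)\longrightarrow2^{-e^{w/p}}\qquad\text{uniformly in }w .
\]
It suffices to have $e^{w/p}\log2<\log(1/\delta)+\kappa w$ on $[0,W]$. By convexity we need only check
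the endpoints. The inequality holds at $w=0$ because $\delta<1/2$. It holds at
$W=p\log(\kappa p\log p)$ as soon as $\kappa\log p\ge1$.

\emph{(ii)} Take $v_j=\Lambda^{1-j}$ in \eqref{eq:chain}. In the same limit, $\norm{R(t)v}$ converges
locally uniformly to $\sum_{k<n}t^{2k}/(2k)!$. This polynomial differs from $\cosh t$ by at most
$4^{-n}e^{2t}$, so it lies between $e^t/4$ and $e^t$ on $[0,n-1]$. For suitable $\theta$ and $\Lambda$
we therefore have $e^t/5\le M(t)\le2e^t$ on that interval. With $q=\kappa$ this gives
$5^{-\kappa}\le b^\kappa\Prob(B>b)\le2^\kappa$ for $1\le b\le e^{n-3}$.
\end{proof}

%% ======================================================================
\section{Extremal examples and the role of uniform damping}\label{sec:examples}
%% ======================================================================

\subsection{Optimality of the exponents}

We use the following perturbation argument twice. Let $R_\infty$ be a continuous, exponentially
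decaying matrix function, whose transform is invertible and satisfies
$\norm{\wh R_\infty(\xi)}=O(|\xi+1|^{-1})$ on $\overline\HH$. Suppose that a sequence of regimes
satisfies
\begin{equation}\label{eq:pert}
\big\lVert\xi+c_m-\wh g_m(\xi)A_m-\wh R_\infty(\xi)^{-1}\big\rVert\le\varepsilon_m|\xi+1|^{2/3}
\quad\text{on }\overline\HH,\qquad\varepsilon_m\to0 .
\end{equation}
A Neumann series shows that these regimes are strictly stable for large $m$, and that
$\norm{\wh R_m-\wh R_\infty}=O(\varepsilon_m|\xi+1|^{-4/3})$. By Fourier inversion,
$R_m\to R_\infty$ uniformly on $[0,\infty)$.

\begin{proposition}[Sharpness]\label{prop:sharp}
None of the exponents $2n-2$, $2n-1$ and $1$ in Theorem~\ref{thm:doubling} can be lowered, even if the
constant is allowed to depend arbitrarily on $n$. The exponent $1$ is needed for real normal matrices
with $n=2$. The factor $n$ in Theorem~\ref{thm:kreiss} is of optimal order.
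\end{proposition}

\begin{proof}
\emph{Step 1: doubling.} It suffices to find stable regimes for which $\norm{R(t)v}$ converges locally
uniformly to the norm of a vector polynomial of the stated degree. One then takes $s=1$ and $t$ large.
For real $A$, use \eqref{eq:chain} with $\Lambda=1$, $v=e_n$ and $\theta\to0$.

For complex $A$, fix $\theta>0$ and take
\[
c_m=m+\theta,\qquad g_m(t)=m^2e^{-m^2t}+m^{-1}e^{-\theta t},\qquad A_m=(m+2i)I+J .
\]
Direct computation gives
\[
\xi+c_m-(m+2i)\wh g_m(\xi)=\frac{(\xi+\theta-i)^2}{\xi+\theta}
+\frac{(m+2i)\xi}{\xi+m^2}-\frac{2i}{m(\xi+\theta)} .
\]
On $\overline\HH$ we have $|\xi/(\xi+m^2)|\le m^{-4/3}|\xi|^{2/3}$. Hence \eqref{eq:pert} holds with
$\wh R_\infty^{-1}=(\xi+\theta-i)^2(\xi+\theta)^{-1}I-J$. The corner entry of $\wh R_\infty$ has a pole
of order $2n$. So $R_\infty(t)e_n$ is $e^{(i-\theta)t}$ times a vector polynomial of degree $2n-1$ that
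does not depend on $\theta$. Let $m\to\infty$ and then $\theta\to0$.

For $n=1$ this polynomial is $1+it$. Multiplication by $m+2i$ is a real normal matrix on $\R^2$, which
settles the normal case.

\emph{Step 2: the Kreiss factor.} Let $k$ be even, and let
$\Phi_k(t)=\sin^2(kt/2)/(k\sin^2(t/2))$ be the Fej\'er kernel. Put $H(t)=e^{-t}\Phi_k(t-\pi)\ge0$. Then
\[
H(0)=H'(0)=0,\qquad H(\pi)=ke^{-\pi},\qquad\max_{[0,\pi/2]}H\le2,\qquad\int_0^\infty H\le C .
\]
The last two bounds give $\sup_{\sigma>0}\sigma\wh H(\sigma)\le C$. We can write
$(\partial_t+1)^2H=u^\top e^{tG_0}v$ with $G_0$ a real Hurwitz matrix of size $2k-2$. Set
\[
G=\begin{pmatrix}-1&\Lambda u^\top&0\\0&G_0&\Lambda v\\0&0&-1\end{pmatrix}.
\]
As $\Lambda\to\infty$, $\Lambda^{-2}e^{tG}\to H(t)e_1e_{2k}^\top$ uniformly in $t$. So for large
$\Lambda$, the peak of $\norm{e^{tG}}$ is at least $k/C$ times its Kreiss constant. The regimes
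$(1,me^{-mt},G+I)$ satisfy \eqref{eq:pert} with $R_\infty=e^{tG}$, and uniform convergence preserves
both quantities in the limit. This treats $n=2k$. For other $n\ge4$, add isolated nodes.
\end{proof}

\subsection{Two damping rates}\label{sec:universal}

We now replace $c\lambda$ in \eqref{eq:main} by $\operatorname{diag}(c_1,\dots,c_n)\lambda$, and define
$R$ and stability in the same way.

\begin{theorem}[Arbitrary transients on eight nodes]\label{thm:universal}
Let $c,c'>0$ be distinct. Give nodes $5,6,7$ the damping $c'$ and nodes $1,2,3,4,8$ the damping $c$.
Let $H:[0,\infty)\to\R$ be continuous, with $H(0)=0$ and $H(t)\to0$ as $t\to\infty$. For every
$\varepsilon>0$ there are $g\in\K$, a real strictly lower triangular $8\times8$ matrix $A$, and $b>0$,
such that the regime is strictly stable and
\[
\sup_{t\ge0}\big\lVert b^{-1}R(t)-H(t)\,e_8e_1^\top\big\rVert\le\varepsilon .
\]
\end{theorem}

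\begin{proof}
\emph{Step 1: the network.} Put $d=c'-c$. For $\Lambda>0$ define $A$ by
\[
A\lambda=\big(0,\ \Lambda\lambda_1,\ \lambda_2,\ \lambda_3,\ -\Lambda\lambda_1-d^3\lambda_3,\
\lambda_5+3\lambda_2,\ \lambda_6-3\lambda_3,\ \Lambda(\lambda_4+\lambda_7)\big)^\top .
\]
The characteristic determinant is $(\xi+c)^5(\xi+c')^3$, so the regime is strictly stable for every
kernel. Write $k=\wh g/(\xi+c)$ and $k'=\wh g/(\xi+c')$. Solving node by node gives
\[
\wh R_{81}=\frac{\Lambda^2k}{\xi+c}\Big[(k-k')^3-d^3k^2k'^3\Big]
=\Lambda^2d^3\,\frac{\wh g^{\,4}-(\xi+c)\,\wh g^{\,6}}{(\xi+c)^5(\xi+c')^3}.
\]
Thus $R_{81}=\Lambda^2\mathcal P(g)$, where $\mathcal P$ is a continuous polynomial map from $L^1$ to
$L^\infty$, built from convolutions. For fixed $g$, all other entries of $R$ are $O(\Lambda)$ as
$\Lambda\to\infty$, uniformly in $t$.

\emph{Step 2: linearization at a cancelling kernel.} The tempered fractional kernel
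\[
g_0(t)=\frac{e^{-ct}}{\sqrt{\pi t}}=\int_c^\infty\frac{e^{-rt}}{\pi\sqrt{r-c}}\,\dd r
\]
has $\wh g_0=(\xi+c)^{-1/2}$, so $\mathcal P(g_0)=0$. For $\eta\in L^1$ we therefore have
$\mathcal P(g_0+\theta\eta)=\theta\,\Psi*\eta+O(\theta^2)$ in $L^\infty$. Here $\Psi$ is the bounded
function with
\[
\wh\Psi(\xi)=-2d^3(\xi+c)^{-13/2}(\xi+c')^{-3}.
\]

\emph{Step 3: density.} We may assume $H\in C_c^\infty(0,\infty)$. Then $H=\Psi*\eta_0$, where
\[
\eta_0=-(2d^3)^{-1}\,g_0*(\partial_t+c)^7(\partial_t+c')^3H\in L^1 .
\]
The functions $\eta(t)=\int e^{-rt}\phi(r)\,\dd r$, with real $\phi\in C_c(c,\infty)$, are dense in
$L^1(0,\infty)$. Indeed, a bounded function that annihilates all of them has a Laplace transform that
vanishes on $(c,\infty)$. Choose such an $\eta$ with $\norm{\Psi*\eta-H}_\infty<\varepsilon/3$.

The Bernstein density of $g_0$ is bounded below on the support of $\phi$. Hence
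$g=g_0+\theta\eta\in\K$ for small $\theta>0$. Fix $\theta$ so small that also
$\norm{\theta^{-1}\mathcal P(g)-H}_\infty<2\varepsilon/3$. Finally take $b=\theta\Lambda^2$ with
$\Lambda$ large.
\end{proof}

\begin{corollary}\label{cor:fail}
Among these strictly stable eight-node regimes, the free response has two-sided bands of every width,
for any fixed $\kappa$ and $\delta$. No uniform doubling inequality holds, and
$\sup_t\norm{R(t)}/K$ is unbounded.
\end{corollary}

\begin{proof}
Let $H$ increase on $[0,W+3]$ and equal $e^t$ on $[1,W+3]$. Take $v=e_1$, $q=\kappa$, and
$\varepsilon$ small. Then $\Prob(B>be^w)e^{\kappa w}$ is as close to $1$ as we like for
$2\le w\le W+2$. Since $W$ is arbitrary, no inequality of the form \eqref{eq:D} can hold with fixed
constants. For the last claim, let $0\le H\le1$ have maximum $1$ and support in $[1,1+\varepsilon]$.
Then $K\le2\varepsilon b$, while $\sup_t\norm{R(t)}\ge(1-\varepsilon)b$.
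\end{proof}

%% ======================================================================
\section{Discussion}\label{sec:discussion}
%% ======================================================================

With uniform damping, the shape of a stable transient is constrained by the number of nodes alone.
Memory raises the Tur\'an exponent of a real network from $n-1$ to $2n-2$. One exponential mode
already achieves this, and further modes add nothing. The reason is that, up to a scalar factor, the
resolvent is a rational function of the single univalent map $\psi$. With two damping rates this
structure is lost. Cancellation between paths can then expose the full freedom of the kernel.

For a modeler, Theorem~\ref{thm:band} is a consistency test that needs no estimate of the kernel.
Suppose a power law spans many more decades than the network has nodes. Then it cannot come from the
free response of one stable, uniformly damped regime over one exponential residence.

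The results have limits. They concern the physical variables, and they do not bound the norm of the
auxiliary variables in an arbitrary lift. Theorem~\ref{thm:gain} controls the worst-case gain, not the
shape of each trajectory entered with a prescribed history, and we do not claim that its exponent is
sharp. Amplification accumulated over many residences is not treated. Finally,
Theorem~\ref{thm:universal} uses couplings of both signs. We do not know whether a doubling inequality
survives for nonnegative $A$ with unequal damping rates.

\end{document}
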